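# The Limits of Average-DICE Labels: Minimax Off-Policy Evaluation from Independently Sampled Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-DICE labels each logged transition with the discounted product of the importance ratios that precede it. We determine how much any estimator can gain from this label. We consider $n$ independently sampled transitions from a Markov decision process with $N$ states, known policies, known bounded rewards, a bounded state density ratio and a bounded mean trajectory length. The action ratios are at most $B$, the discount factor satisfies $\gamma^2B>1$, and we write $\alpha=\log(1/\gamma)/\log B$. Up to factors independent of $n$ and $N$, the minimax absolute error is
$$\min\Big\{n^{-\alpha},\ \frac1{\sqrt n}+\frac{N}{n\log n}\Big\}.$$
Average-DICE attains the first term without reading the next states. A new estimator attains the second without reading the labels. Combining the two kinds of information therefore gains only a constant factor in the worst case. A label computed from the future behaves differently: replacing the Average-DICE label by the importance-weighted return gives error $O(n^{-1/2}+\min\{N,n\}^{1-\alpha}/n)$.

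## Contributions

1. We prove a matching lower bound for all estimators that read Average-DICE's labelled transitions. It persists if each record also contains all past actions, ratios and rewards, and a fixed number of recent states.
2. We obtain the minimax rate for unlabelled transitions, including its logarithmic factor, with no assumption on the smallest state probability.
3. We show that return labels are polynomially more useful than Average-DICE labels when $N=n^\beta$ with $1/2<\beta<1$.

**Context:** The results use Assumptions 4.1–4.3 and independent records. The lower bound does not cover learners that hold whole trajectories or know the behaviour state distribution. Constants are not optimized.

## 1 Introduction

Off-policy evaluation (OPE) has two standard sources of information about the state distribution of a target policy. Products of importance sampling (IS) ratios give unbiased but heavy-tailed corrections (Precup et al., 2000). The Bellman flow equation avoids these products, but in a tabular model it needs repeated visits to the same states.

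Che et al. (2025) store the first source in a convenient form. Each transition carries its time step and its IS product, so that it can be drawn from a replay buffer and used on its own. Their method, Average-DICE, regresses the resulting label on the state. They prove that the state-wise average is consistent and that reweighting by it is unbiased for every function of the state. They give no finite-sample rate.

Each stored record also contains a next state, which Average-DICE never uses. One would expect a hybrid to do better, using the Bellman equation on common states and the labels on rare ones. How much can such a hybrid gain?

For independent records with bounded action and state ratios, we show that it gains only a constant factor over the better of the two pure approaches. The obstacle is that rare states may be reached late in a trajectory. By then almost all labels are zero, even though the true density ratio is close to one. As a result, Average-DICE is rate-optimal up to a sample size of order $(N/\log N)^{1/(1-\alpha)}$, which is superlinear in $N$. Beyond that size, the labels can be discarded without changing the minimax rate.

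Locating this threshold requires the sharp rate for unlabelled transitions. We attain it with random walks on the data, weighted to compensate for unobserved states. We also show that the obstacle is specific to labels computed from the past, by giving a successful hybrid for labels computed from the future.

## 2 Background

**Markov Decision Process.** The state space $\mathcal S$ has at most $N$ elements, the action space is finite, and $\varsigma$ is an additional termination state. A trajectory starts from $S_0\sim\nu$ and reaches $\varsigma$ at time $T$. The behaviour policy is $\mu$, and the target policy $\pi$ has state transition kernel $P_\pi$. We write
$$\rho_j=\frac{\pi(A_j|S_j)}{\mu(A_j|S_j)},\qquad \rho_{i:j}=\rho_i\cdots\rho_j,\qquad H=\mathbb E_\mu[T].$$
Empty products equal one.

**Stationary State Distribution.** Following Che et al. (2025), we compare
$$d_{\pi,\gamma}(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(S_t=s)\quad\text{and}\quad d_\mu(s)=\frac1H\sum_{t\ge0}\mathbb P_\mu(S_t=s).$$

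**Off-Policy Evaluation.** The reward is a function $f:\mathcal S\to[-1,1]$, with $f(\varsigma)=0$. The goal is to estimate $J=\sum_s d_{\pi,\gamma}(s)f(s)$. The learner knows $\pi,\mu,\nu,f$ and $H$. The importance-weighted return
$$G_t=(1-\gamma)\sum_{j=t}^{T-1}\gamma^{j-t}\rho_{t:j-1}f(S_j)$$
has conditional mean $V(S_t)$ under $\mu$, where $V(s)\in[-1,1]$ is the value of $J$ when starting from $s$.

**Records.** A sampled step is a pair (trajectory, $t$) under whose law a function $g$ has mean $H^{-1}\mathbb E_\mu\sum_{t<T}g(\text{trajectory},t)$. This is the law of a uniformly chosen step from a log of infinitely many trajectories. In particular, $S_t\sim d_\mu$. The learner receives one record from each of $n$ independent sampled steps, in one of four formats.

- A *transition record* is $(S_t,A_t,S_{t+1})$.
- A *labelled record* adds $t$ and $\rho_{0:t-1}$. This is the Average-DICE format.
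- A *$k$-history record* contains $t$, the last $k$ transitions up to $S_{t+1}$, and $(A_j,\pi(A_j|S_j),\mu(A_j|S_j),f(S_j))$ for all $j\le t$. It determines the labelled record.
- A *return record* adds $t$ and $G_{t+1}$ to the transition record.

The *minimax error* of a format is $\inf_{\hat J}\sup\mathbb E|\hat J-J|$. The supremum is over all instances with at most $N$ states that satisfy the assumptions of Section 4.

**Average-DICE.** The label of a record is $y=\gamma^t\rho_{0:t-1}$. Reweighting by the state-wise average label, with length multiplier $H$, gives
$$\hat J_{\rm avg}=\frac{(1-\gamma)H}{n}\sum_{\text{records}}y\,f(S_t).$$

## 3 Related Works

Density ratios can be learned from the flow equation (Hallak and Mannor, 2017; Liu et al., 2018; Nachum et al., 2019), and van der Laan and Kallus (2026) do so without Bellman completeness. SOPE (Yuan et al., 2021) interpolates between density ratios and IS products using trajectory data. These works do not determine the value of a stored label.

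In a fixed finite model, plug-in estimators are asymptotically efficient (Uehara et al., 2020; Yin and Wang, 2020). The finite-sample theorem of Yin and Wang needs a sample size above the inverse of the smallest visitation probability. Our rates are instead governed by states that are seen once or never.

Logarithmic gains from polynomial approximation are well known in distribution estimation (Jiao et al., 2015; Wu and Yang, 2019), and Ma et al. (2021) use the technique for bandit OPE. The closest result is by Zeng et al. (2024). For treatment effects with $N$ covariate values, they prove a lower bound of order $n^{-1/2}+N/(n\log n)$ and a plug-in upper bound without the logarithm. Our priors follow the moment-matching method of these papers. What we add is a lower bound that survives labels and histories, and a matching estimator for paths that may contain many rare states and cycles.

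Hu and Wager (2023) obtain polynomial rates in partially observed models from long runs of target actions. Jia et al. (2024) hide information among many states despite good coverage, and Jajoo (2026) uses two corridors with resets. Our corridor adapts these devices. Simulating a policy from per-state queues with rejection sampling comes from Mandel et al. (2016).

## 4 The Value of the Labels

We first bound the action ratios.

**Assumption 4.1.** $\pi(a|s)\le B\mu(a|s)$ for all $s,a$, where $\gamma^2B>1$.

The exponent $\alpha=\log(1/\gamma)/\log B$ then lies in $(0,1/2)$. For $\gamma=0.95$, the condition holds whenever $B\ge1.11$. The next two assumptions are quantitative forms of the coverage and length assumptions of Che et al. (2025).

**Assumption 4.2.** $d_{\pi,\gamma}(s)\le C\,d_\mu(s)$ for all $s$, where $C>1$.

**Assumption 4.3.** $H\le H_0$, where $H_0\ge1/(1-\gamma)$.

Throughout, $n\ge2$ and $N\ge3$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide factors depending only on $\gamma,B,C,H_0$, and on $k$ for history records.

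**Proposition 4.4 (Average-DICE).** Under Assumptions 4.1–4.3, $\sup\mathbb E|\hat J_{\rm avg}-J|\asymp n^{-\alpha}$.

Our main theorem compares this rate with the best possible one.

**Theorem 4.5 (Minimax Error).** Given

- a finite Markov decision process with at most $N$ states,
- policies for which Assumptions 4.1–4.3 hold, and
- $n$ independent records,

the minimax error for labelled records is of order
$$\min\Big\{n^{-\alpha},\ \frac1{\sqrt n}+\frac N{n\log n}\Big\}.\tag{1}$$
The same holds for $k$-history records, for every fixed $k\ge1$. For transition records, the minimax error is of order
$$\min\Big\{1,\ \frac1{\sqrt n}+\frac N{n\log n}\Big\}.\tag{2}$$

Consequently, as $n\to\infty$, Average-DICE stays within a constant factor of the minimax error if and only if $n^{1-\alpha}\log n=O(N)$. In that range, no other loss, regularizer or network trained on these records improves the rate. This holds however close $C$ is to one.

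The hard instance has two parallel corridors, one of which the target slightly prefers. Any later non-target action erases that preference. The corridors feed many rare lanes, each of which preserves or reverses the preference before the reward is paid. No single record shows both ends of a lane. We make the corridors long enough that the labels at the lanes are uninformative and the lanes receive only about $N/\log N$ records.

Appendix A proves Proposition 4.4 and the lower bounds. The upper bounds follow from Proposition 4.4, Theorem 5.1 below, and the trivial estimate $\hat J=0$.

## 5 Walk Algorithms

An *ideal walk* draws $\tau$ with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$ and follows $P_\pi$ from $\nu$ for $\tau$ steps. Then $J=\mathbb E f(S_\tau)$. Both of our algorithms imitate this walk.

They share a preprocessing step. Draw $n'\sim\mathrm{Poisson}(n/4)$, and output zero if $n'>n/2$. Otherwise, keep each of the first $n'$ records with probability $\rho_t/B$. The exceptional event has probability at most $4/n$. At an additive cost of $4/n$, we may therefore analyze the procedure with an unlimited supply of records.

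The numbers of kept records at different states are then independent Poisson variables with means
$$\lambda_s=\frac{n\,d_\mu(s)}{4B}.$$
Their next states are independent draws from $P_\pi(\cdot|s)$.

### 5.1 Estimation without Labels

**Cells.** Assign each kept record to block $b\ge1$ with probability $(1-\sqrt\gamma)\gamma^{(b-1)/2}$. The *cell* $u=(s,b)$ holds the records of block $b$ at state $s$. The cell sizes $X_u$ are independent Poisson variables with means $\lambda_u=\lambda_s(1-\sqrt\gamma)\gamma^{(b-1)/2}$.

A walk leaves $s$ for the $b$-th time along a uniformly chosen record of cell $(s,b)$. It therefore never uses a cell twice, even when the process has cycles.

**Weights.** A walk that meets an empty cell is lost, and we compensate with signed weights on the other walks. Let $c_0=0$ and $c_j=4^j$ for $j\ge1$. For integers $x\ge0$, with $0^0=1$, define
$$e_j(x)=\frac{2(-4c_j)^x\,x!}{(2x+2)!},\qquad \Delta_0=1-e_0,\qquad \Delta_j=e_{j-1}-e_j\quad(j\ge1).$$
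Every $\Delta_j$ vanishes at $x=0$. A walk that uses cells $u_1,\dots,u_m$ receives the weight
$$\Xi=\sum_{j_1,\dots,j_m:\ c_{j_1}+\dots+c_{j_m}\le D}\ \prod_{i=1}^m\Delta_{j_i}(X_{u_i}).\tag{3}$$
This can be computed by multiplying polynomials truncated at degree $D$. We set
$$\varepsilon=\frac{1-\gamma}{16},\qquad \eta=2+\log\frac2\varepsilon,\qquad D=\frac{\log n}{16\eta},\qquad \tau_*=\frac{\log n}{1-\gamma}.$$

**Estimator.** A walk outputs $\Xi f(S_\tau)$, or zero if it meets an empty cell or has $\tau>\tau_*$. Let $\hat J_{\rm walk}$ be the average output of $n$ walks, run independently on the same cells.

**Theorem 5.1 (Transition Records).** Under Assumptions 4.1–4.3,
$$\mathbb E|\hat J_{\rm walk}-J|\lesssim\frac1{\sqrt n}+\frac N{n\log n}.$$

The main point of (3) is that the whole path shares one budget $D$. Giving each step its own logarithmic budget would multiply large weights along the path. The means of the $\Delta_j$ form a probability distribution, so the bias from sharing the budget is bounded by a tail probability, which the discount factor controls. The proof is in Appendix B.

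### 5.2 Estimation with Return Labels

Put the kept return records at each state into a pool, and let
$$m=\Big\lfloor n\min\Big\{\frac1{8H_0},\frac{1-\gamma}{8BC}\Big\}\Big\rfloor.$$
From the second half of the data, take $m$ records with $t=0$. Output zero if $m=0$ or there are too few. Each such record starts a walk at $S_0$, carrying the return $G_0=(1-\gamma)f(S_0)+\gamma\rho_0G_1$.

Run the walks one after another. A walk at state $s$ proceeds as follows.

1. If $s=\varsigma$, it outputs zero.
2. If the pool at $s$ is empty, it *stalls* and outputs the return it carries.
3. Otherwise, it outputs $f(s)$ with probability $1-\gamma$. With probability $\gamma$, it removes the next record from the pool, moves to that record's next state, and carries that record's return.

Let $\hat J_{\rm ret}$ be the average output.

**Theorem 5.2 (Return Records).** Under Assumptions 4.1–4.3,
$$\mathbb E|\hat J_{\rm ret}-J|\lesssim\frac1{\sqrt n}+\frac{\min\{N,n\}^{1-\alpha}}n.$$

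Only $O(N)$ walks stall in expectation, and the IS product of each begins at the state where it stalls. An Average-DICE product always begins at time zero. The proof is in Appendix C.

## 6 Comparison of Rates

For $N=n^\beta$ with $0<\beta\le1$, the table gives the exponent $x$ in the error $n^{-x}$, ignoring logarithms.

| Method | Exponent |
|---|---|
| Average-DICE | $\alpha$ |
| Best use of transition records | $\min\{1/2,\ 1-\beta\}$ |
| Best use of labelled or $k$-history records | the larger of the two above |
| $\hat J_{\rm ret}$ on return records | at least $\min\{1/2,\ 1-(1-\alpha)\beta\}$ |

The last row strictly exceeds the third whenever $1/2<\beta<1$. For example, take $\gamma=0.95$ and $B=1/0.7$, a bound valid for the mixture behaviour policies of Che et al. (2025). At $\beta=1-\alpha$, the best exponent with their labels is about $0.14$, while return labels achieve about $0.27$. The price is that a return label serves one reward function, whereas an Average-DICE label serves all of them.

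## 7 Conclusion

We determined the minimax error of OPE from independent Average-DICE records under bounded ratios and bounded mean trajectory length. In the heavy-tailed regime $\gamma^2B>1$, plain averaging is rate-optimal while $n^{1-\alpha}\log n\lesssim N$. For larger samples, an estimator that ignores the labels is rate-optimal. Storing all past actions and rewards, or a fixed number of past states, leaves the rate unchanged, but storing one return can improve it polynomially. We have not determined the sharp dependence on $\gamma$, $B$ and $C$.

## Appendix A: Average-DICE and the Lower Bounds

All examples in this appendix have actions $\{0,1\}$, with $\pi(1|s)=1$ and $\mu(1|s)=1/B$. Action 1 never terminates the trajectory. Action 0 continues it with probability $(\gamma B-1)/(B-1)$.

The behaviour policy thus survives each step with probability $\gamma$. Hence $H=1/(1-\gamma)$, and a record has time $t$ with probability $(1-\gamma)\gamma^t$. Given $t$, the actions $A_0,\dots,A_{t-1}$ are independent, and each equals 1 with probability $1/(\gamma B)$. We describe transitions conditionally on survival.

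### Proof of Proposition 4.4

**Bound a geometric sum.** For every $x>0$,
$$\sum_{j\ge0}\gamma^j\min\big\{2,\sqrt{B^j/x}\big\}\lesssim x^{-\alpha}.\tag{4}$$
To see this, put $j_*=\log_Bx$, so that $\gamma^{j_*}=x^{-\alpha}$. Terms with $j\ge j_*$ are at most $2x^{-\alpha}\gamma^{j-j_*}$. The others are at most $x^{-\alpha}(\gamma\sqrt B)^{j-j_*}$, and $\gamma\sqrt B>1$.

**Prove the upper bound.** The variable $Hyf(S_t)\mathbf 1[t=j]$ has mean $\gamma^j\mathbb E_\pi f(S_j)$. Its first absolute moment is at most $\gamma^j$, and its second moment is at most $H\gamma^{2j}B^j$. Its sample average therefore has mean absolute deviation at most $\gamma^j\min\{2,\sqrt{HB^j/n}\}$. Sum over $j$ and apply (4).

**Prove the lower bound.** Take a single state with $f=1$. Then $J=1$, the density ratio is one, and $\hat J_{\rm avg}$ is the mean label.

Let $\ell=\lceil\log_B2n\rceil$. A record has $t\ge\ell$ and $y\ne0$ with probability $(1-\gamma)\sum_{t\ge\ell}B^{-t}\le B^{-\ell}$. Such records contribute $\gamma^\ell$ to $\mathbb Ey=1$. With probability at least $1/2$, none occurs. The conditional mean of the estimator is then at most
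$$\frac{1-\gamma^\ell}{1-B^{-\ell}}\le1-(\gamma^\ell-B^{-\ell}).$$
Since $\gamma^\ell-B^{-\ell}\gtrsim n^{-\alpha}$, the claim follows. ∎

### Proof of the Required Lemma

**Lemma A.1.** Let $L\ge1$, $\delta=1/(4L^2)$ and $\Lambda=L/12$. There is a random pair $(U,\vartheta)\in[0,1]\times\{\pm1\}$ such that $\mathbb EU=\delta$, $\mathbb E[\vartheta U]\ge\delta/3$, and
$$\sum_{x\ge2}\Big|\mathbb E\Big[\vartheta\, e^{-\Lambda U}\frac{(\Lambda U)^x}{x!}\Big]\Big|\le2^{-L-1}.\tag{5}$$

*Proof.* Let $Q(z)=T_L\big(\frac{1+\delta-2z}{1-\delta}\big)$, where $T_L$ is the Chebyshev polynomial. There are points $z_0<\dots<z_L$ in $[\delta,1]$ with $Q(z_j)=(-1)^j$.

The Lagrange weights $\omega_j=\prod_{i\ne j}z_i/(z_i-z_j)$ have signs $(-1)^j$. They satisfy $\sum_j\omega_jP(z_j)=P(0)$ for every polynomial $P$ of degree at most $L$. Hence
$$\Omega:=\sum_j|\omega_j|=Q(0)\le\Big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\Big)^L=\Big(\frac{2L+1}{2L-1}\Big)^L\le3.$$

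Let $(U,\vartheta)=(z_j,(-1)^j)$ with probability $\delta|\omega_j|/(\Omega z_j)$. These probabilities sum to at most one, and we put the remaining mass on $(0,1)$. Then $\mathbb EU=\delta$, $\mathbb E[\vartheta U]=\delta/\Omega$, and $\mathbb E[\vartheta U^r]=0$ for $2\le r\le L+1$. Expanding the exponential bounds the left side of (5) by
$$\sum_{r\ge L+2}\frac{(2\Lambda)^r}{r!}\le\sum_{r\ge L+2}(e/6)^r\le2^{-L-1}.\qquad∎$$

### Proof of the Lower Bounds in Theorem 4.5

It suffices to treat $k$-history records and transition records. For the latter, set $k=1$.

**Obtain the parametric term.** From a start state with reward zero, move to one of two states with rewards $\pm1$, with probabilities $(1\pm z)/2$. Remain there until termination. The density ratio is one and $J=\gamma z$.

Each record reveals at most one independent coin flip. For $z=\pm1/(4\sqrt n)$, the two data laws have Kullback–Leibler divergence at most $1/4$. Le Cam's two-point bound gives error $\gtrsim n^{-1/2}$.

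This proves the lower bounds when $N<\sqrt n$ or $n$ is bounded. From now on, $N\ge\sqrt n$ and $n$ is sufficiently large.

**Choose the sizes.** Let
$$M=\Big\lfloor\frac{\min\{N,n^2\}}{4k}\Big\rfloor,\qquad L=\lceil\log_2M\rceil+2,\qquad\kappa=\min\{1,\,C-1,\,\gamma B-1\}.$$
Let $\ell\ge1$ be the smallest integer such that
$$n\gamma^\ell\le\frac M{1600L}\quad\text{and}\quad nB^{1-\ell}\le0.06.\tag{6}$$
For transition records, omit the second condition. We have $L\asymp\log n$ and $\ell=O(\log n)$. Since $\gamma^\ell=B^{-\alpha\ell}$, minimality gives
$$\gamma^\ell\gtrsim\min\Big\{n^{-\alpha},\frac N{n\log n}\Big\},\tag{7}$$
with $1$ in place of $n^{-\alpha}$ for transition records.

**Construct the process.** The unknown parameters are a distribution $p$ on $\{1,\dots,M\}$ and signs $\xi_i,\zeta_i$ for $i\le M$.

- *Start.* The initial state moves to a corridor state $(1,\sigma)$, where $\sigma\in\{\pm1\}$. The mean of $\sigma$ is $\kappa$ under action 1 and $-\kappa/(\gamma B-1)$ under action 0.
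- *Corridors.* For $j<\ell$, action 1 moves $(j,\sigma)$ to $(j+1,\sigma)$. Action 0 moves it to $(j+1,\sigma')$ with a fresh uniform sign $\sigma'$.
- *Lanes.* Under either action, $(\ell,\sigma)$ moves to $(i,1,\sigma\xi_i)$ with probability $p_i$. For $j<k$, the state $(i,j,b)$ moves to $(i,j+1,b)$.
- *Outcomes.* Under either action, $(i,k,b)$ moves to the outcome state $b\zeta_i\in\{\pm1\}$, where it remains until termination.

The reward is $\pm1$ at the two outcomes and zero elsewhere. There are $3+2\ell+2kM\le N$ states, and
$$J=\kappa\gamma^{\ell+k+1}\Theta,\qquad\Theta=\sum_ip_i\xi_i\zeta_i.\tag{8}$$
The quantities $\pi,\mu,\nu,f,H$ do not depend on the parameters.

**Check the density ratio.** Under $\mu$ and given survival, the first corridor sign has mean
$$\frac\kappa{\gamma B}-\Big(1-\frac1{\gamma B}\Big)\frac\kappa{\gamma B-1}=0.$$
All later corridor signs are therefore uniform as well. Under $\pi$, they have mean $\kappa$. After the corridors, the transitions do not depend on the action. Hence
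$$\mathbb P_\pi(S_t=s)\le(1+\kappa)\,\mathbb P_\mu(S_t=s\mid T>t)$$
for all $t$ and $s$. Multiplying by $(1-\gamma)\gamma^t$ and summing gives $d_{\pi,\gamma}\le(1+\kappa)d_\mu\le Cd_\mu$.

**Reduce each record to one query.** An *entry query* draws $i\sim p$ and returns $(i,\xi_i)$. An *exit query* draws $i\sim p$ and returns $(i,\zeta_i)$.

Call a history record *exceptional* if $t\ge\ell$ and $A_1=\dots=A_{\ell-1}=1$. This has probability $\gamma^\ell(\gamma B)^{1-\ell}\le B^{1-\ell}$. Transition records are never called exceptional.

The time, the recorded actions and the final survival indicator have a parameter-free law. After generating them, we can simulate the rest of a non-exceptional record as follows.

- If $t<\ell$, no query is needed.
- If $\ell\le t<\ell+k$, the record shows no outcome. Generate the corridor from its known conditional law and make one entry query.
- If $t\ge\ell+k$, the record shows no corridor state. Given the recorded actions, the last corridor sign is uniform. For history records this is due to a reset, and for transition records it follows from the previous step. So the lane sign $b$ is uniform and independent of $i$. Generate $b$ and make one exit query.

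Past rewards are determined by $t$ and $S_t$, and the policy probabilities are determined by the actions. They require no further queries.

By (6), an exceptional record occurs with probability at most $0.06$. The expected number of queries is at most $n\gamma^\ell$. By Markov's inequality, more than $M/(96L)$ queries are needed with probability at most $0.06$.

**Define two priors.** Draw independent copies $(U_i,\vartheta_i)$ from Lemma A.1 and independent uniform signs $\xi_i$. Set $p_i=U_i/\sum_jU_j$, taking $p$ uniform if the sum is zero. Under the prior $\Pi_\pm$, set $\zeta_i=\pm\vartheta_i\xi_i$.

Both $\sum_iU_i$ and $\sum_i\vartheta_iU_i$ have variance at most $M\delta$. By Chebyshev's inequality, with probability $1-O(L^2/M)$ the first is at most $3M\delta/2$ and the second is at least $M\delta/4$. Therefore
$$\Pi_\pm(\pm\Theta\ge1/6)=1-O(L^2/M).\tag{9}$$

**Compare the data laws.** Consider an auxiliary experiment. For each $i$, it reveals $Y_i\sim\mathrm{Poisson}(\Lambda U_i)$, and it reveals $\xi_i\zeta_i$ if $Y_i\ge2$. For one index, the total variation distance between the two priors' observations equals the left side of (5). For all indices together, it is at most $M2^{-L-1}\le1/8$.

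This experiment can answer $\sum_iY_i$ queries. List each $i$ exactly $Y_i$ times, in uniformly random order. Given the parameters and the length of the list, its entries are independent draws from $p$.

If $Y_i\ge2$, generate $\xi_i$ uniformly and recover $\zeta_i$ from the revealed product. If $Y_i=1$, at most one of $\xi_i,\zeta_i$ is requested. Either sign alone is uniform and independent of $(U_i,\vartheta_i)$, so a fresh uniform sign is a correctly distributed answer.

The total $\sum_iY_i$ has mean $M\Lambda\delta=M/(48L)$ and variance at most $M\Lambda\delta(1+\Lambda)$. It is therefore at least $M/(96L)$ with probability $1-O(L^2/M)$.

The simulation is the same under both priors, and under each it fails with probability at most $0.12+O(L^2/M)$. For large $n$, the two laws of the $n$ records are thus within total variation distance
$$1/8+0.24+O(L^2/M)\le1/2.$$

**Conclude.** Under one of the priors, any estimator fails to have that prior's sign with probability at least $1/4$. By (8) and (9), its error is at least $\kappa\gamma^{\ell+k+1}/6$ with probability at least $1/8$. Combining (7) with the parametric term gives the lower bounds in (1) and (2). ∎

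## Appendix B: Estimation without Labels

Give each cell $(s,b)$ an infinite list of independent draws from $P_\pi(\cdot|s)$, independent of the counts. The data are the first $X_u$ entries. For the analysis, let a walk use the first entry when its cell is empty. Its output does not change, since then $\Xi=0$.

A walk uses distinct cells, so its path is an ideal walk and is independent of the counts. Write $\mathcal U$ for its set of cells, $h_u=\mathbb P(u\in\mathcal U)$, and $\phi_u=1/(X_u+1)$.

### Proof of the Required Lemmas

**Lemma B.1.** Cells with $\lambda_u=0$ have $h_u=0$. Over the other cells, $h_u/\lambda_u\lesssim1/n$ and $\sum_uh_u/\lambda_u\lesssim N/n$.

*Proof.* The $b$-th visit to $s$ comes at least $b-1$ steps after the first. Thus
$$h_{(s,b)}\le\gamma^{b-1}\frac{d_{\pi,\gamma}(s)}{1-\gamma}\le\frac{4BC\,\gamma^{(b-1)/2}}{n(1-\gamma)(1-\sqrt\gamma)}\,\lambda_{(s,b)}.$$
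This gives the first two claims. Summing over $b$ and $s$ gives the third. ∎

**Lemma B.2.** Let $X\sim\mathrm{Poisson}(\lambda)$ with $\lambda>0$. There is a random cost $\chi$ with $\mathbb P(\chi=c_j)=\mathbb E\Delta_j(X)$ for all $j$. It satisfies $\mathbb P(\chi>z)\le4/(\lambda z)$ for every $z>0$.

*Proof.* Write $\operatorname{sinc}w=(\sin w)/w$. The series $\operatorname{sinc}^2w=\sum_{x\ge0}2(-4w^2)^x/(2x+2)!$ gives
$$\mathbb Ee_j(X)=e^{-\lambda}\operatorname{sinc}^2\sqrt{c_j\lambda}.$$
Since $|\operatorname{sinc}w|\le1$ and $\operatorname{sinc}2w=\operatorname{sinc}w\cos w$, these numbers decrease from $e^{-\lambda}$ to zero. Hence $\chi$ exists, and $\mathbb P(\chi>c_j)=\mathbb Ee_j(X)$.

If $z\ge4$, the largest $c_j\le z$ exceeds $z/4$, so $\mathbb P(\chi>z)\le1/(c_j\lambda)\le4/(\lambda z)$. If $z<4$, use $\mathbb P(\chi>z)=e^{-\lambda}\le1/\lambda$. ∎

**Lemma B.3.** Let $\Gamma=n^{1/8}$. For a path with $\tau\le\tau_*$,
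$$|\Xi|\le\Gamma,\qquad|\Xi-1|\le\Gamma\sum_{u\in\mathcal U}\phi_u.$$
Replacing one count $X_u$ by $\tilde X_u$ changes $\Xi$ by at most $\Gamma\big(\phi_u+1/(\tilde X_u+1)\big)$.

*Proof.* For a sequence $w=(w_j)$, define $\|w\|=\sum_je^{-\eta c_j}|w_j|$. Expression (3) is multilinear in the sequences $\Delta(X_u)$, and its absolute value is at most $e^{\eta D}$ times the product of their norms. It equals one when every sequence is $\mathbf e=(1,0,0,\dots)$.

The inequality $\binom{2x}x\ge4^x/(2x+1)$ gives $|e_j(x)|\le c_j^x/x!$. For $x,j\ge1$, it follows that
$$|\Delta_j(x)|\le|e_j(x)|\le2^{-x}e^{2c_j}.$$
Also $\Delta_0(x)=1$ for $x\ge1$. Hence, for $x\ge1$,
$$\|\Delta(x)-\mathbf e\|\le2^{-x}\sum_{j\ge1}(\varepsilon/2)^{4^j}\le\varepsilon2^{-x}.$$
Together with $\Delta(0)=0$, this gives, for all $x\ge0$,
$$\|\Delta(x)\|\le1+\varepsilon,\qquad\|\Delta(x)-\mathbf e\|\le\frac1{x+1}.$$
Finally, $e^{\eta D}(1+\varepsilon)^{\tau_*}\le\Gamma$. This proves the first bound, and the others follow by changing one argument at a time. ∎

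### Proof of Theorem 5.1

**Bound the bias.** Given the path, attach to its cells independent costs $\chi_u$ as in Lemma B.2. Independence of the counts gives
$$\mathbb E[\Xi\mid\text{path}]=\mathbb P\Big(\sum_{u\in\mathcal U}\chi_u\le D\ \Big|\ \text{path}\Big).$$
The absolute bias is therefore at most $\mathbb P(\tau>\tau_*)+\mathbb P(\sum_{u\in\mathcal U}\chi_u>D)$. The first term is at most $1/n$.

The thresholds $D_l=D(1-\sqrt\gamma)\gamma^{l/2}$, for $l\ge0$, sum to $D$. If the total cost exceeds $D$, then for some $l$ the cost at step $\tau-1-l$ exceeds $D_l$. Since $\tau$ is geometric, cell $u$ is used at that step with probability $(1-\gamma)\gamma^lh_u$. Lemmas B.1 and B.2 bound the second term by
$$\sum_{l\ge0}\sum_u(1-\gamma)\gamma^lh_u\frac4{\lambda_uD_l}\lesssim\frac N{nD}\lesssim\frac N{n\log n}.$$

**Couple two walks.** Split the output of a walk as $Z_0+Z_1$, where
$$Z_0=f(S_\tau)\mathbf 1[\tau\le\tau_*],\qquad Z_1=(\Xi-1)Z_0.$$
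Let $Z_0',Z_1'$ belong to a second walk on the same data. Let $\mathcal H$ record the first walk, the counts of its cells, and the list entries it used.

Given $\mathcal H$, the second walk reads fresh entries until it selects one that the first walk used. We can therefore couple it to an ideal walk that is independent of $\mathcal H$ and of the counts. Their paths differ with conditional probability at most
$$\sum_{u\in\mathcal U}\frac{h_u}{\max\{X_u,1\}}\le2\sum_{u\in\mathcal U}h_u\phi_u.$$

Compute the ideal walk's weight after independently redrawing the counts in $\mathcal U$. Its output then has, given $\mathcal H$, the unconditional law of a walk's output.

Poisson counts satisfy
$$\mathbb E\phi_u\le\frac1{\lambda_u},\qquad\mathbb E[\phi_u\phi_w]\le\frac2{\lambda_u\lambda_w}.\tag{10}$$
For $u=w$, the second bound follows from $(x+1)^{-2}\le2/((x+1)(x+2))$. The coupling and Lemma B.3 now give
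$$\big|\mathbb E[Z_0'|\mathcal H]-\mathbb EZ_0'\big|\le4\sum_{u\in\mathcal U}h_u\phi_u,$$
$$\big|\mathbb E[Z_1'|\mathcal H]-\mathbb EZ_1'\big|\le8\Gamma\sum_{u\in\mathcal U}h_u\phi_u+\Gamma\sum_{u\in\mathcal U}h_u\Big(\phi_u+\frac1{\lambda_u}\Big).$$
In the second inequality, the first sum covers differing paths and the second covers the redrawn counts.

**Bound the variance.** The set $\mathcal U$ is independent of the counts. By (10) and Lemma B.1,
$$|\mathrm{Cov}(Z_0,Z_0')|\le4\,\mathbb E\sum_{u\in\mathcal U}\frac{h_u}{\lambda_u}\lesssim\frac{\mathbb E\tau}n\lesssim\frac1n.$$
Using also $|Z_1|\le\Gamma\,\mathbf 1[\tau\le\tau_*]\sum_{w\in\mathcal U}\phi_w$, we obtain
$$|\mathrm{Cov}(Z_1,Z_1')|\lesssim\Gamma^2\,\mathbb E\Big[\mathbf 1[\tau\le\tau_*]\sum_{w\in\mathcal U}\frac1{\lambda_w}\sum_{u\in\mathcal U}\frac{h_u}{\lambda_u}\Big]\lesssim\frac{\Gamma^2\tau_*N}{n^2}.$$
Moreover, $\mathbb EZ_0^2\le1$ and $\mathbb EZ_1^2\le2\Gamma\,\mathbb E|Z_1|\lesssim\Gamma^2N/n$.

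For $i=0,1$, the average of $Z_i$ over $n$ walks has variance at most $\mathbb EZ_i^2/n+|\mathrm{Cov}(Z_i,Z_i')|$. By the triangle inequality,
$$\sqrt{\mathrm{Var}(\hat J_{\rm walk})}\lesssim\frac1{\sqrt n}+\frac{n^{1/8}\sqrt{N\log n}}n.$$
The last term equals $n^{-1/8}\log n$ times the geometric mean of $n^{-1/2}$ and $N/(n\log n)$. It is therefore at most a constant times their sum. Adding the bias proves the theorem. ∎

## Appendix C: Estimation with Return Labels

### Proof of Theorem 5.2

The claim is trivial for bounded $n$, so assume $m\ge1$, in which case $m\asymp n$. The number of available starting records is binomial with mean at least $n/(2H_0)\ge4m$. It falls below $m$ with probability $O(1/n)$. At that additive cost, we assume $m$ independent starting records.

**Complete the walks.** Continue every stalled walk with a fresh ideal walk from its stalling state. No record is read twice, so the completed walks are independent ideal walks, independent of the initial pool sizes $X_s$. Let $F_i$ be the output of completed walk $i$.

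**Count the stalls.** Let $W_s$ be the total number of visits of the completed walks to $s$. The choice of $m$ gives
$$\mathbb EW_s=\frac{m\,d_{\pi,\gamma}(s)}{1-\gamma}\le\frac{\lambda_s}2.$$
From any visit onward, a walk makes at most $1/(1-\gamma)$ visits in expectation. Hence $\mathrm{Var}(W_s)\le2\,\mathbb EW_s/(1-\gamma)\le\lambda_s/(1-\gamma)$.

At most $(W_s-X_s)_+$ walks stall at $s$, and none do if $\lambda_s=0$. Otherwise, $W_s-X_s$ has mean at most $-\lambda_s/2$. The inequality $(z-c)_+\le z^2/(4c)$ for $c>0$ gives
$$\mathbb E(W_s-X_s)_+\le\frac{\mathrm{Var}(W_s-X_s)}{2\lambda_s}\le\frac1{1-\gamma}.$$
Thus the set $I$ of stalled walks satisfies $\mathbb E|I|\lesssim\min\{N,n\}$.

**Bound the error.** Suppose walk $i\in I$ stalls at $s_i$ carrying the return $G^{(i)}$. Then
$$m(\hat J_{\rm ret}-J)=\sum_{i=1}^m(F_i-J)+\sum_{i\in I}\big(V(s_i)-F_i\big)+\sum_{i\in I}\big(G^{(i)}-V(s_i)\big).$$
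The first sum has independent centred terms of variance at most one. So does the second, conditionally on the movements of the actual walks. Each has mean absolute value at most $\sqrt m$.

Those movements never depend on the returns. Conditionally on them, the $G^{(i)}$ come from distinct records and are independent importance-weighted returns from the states $s_i$. Apart from the factor $1-\gamma$, the lag-$j$ term of each return has first absolute moment at most $\gamma^j$ and second moment at most $\gamma^{2j}B^j$. By (4), the conditional mean absolute value of the third sum is at most
$$\sum_{j\ge0}\gamma^j\min\big\{2|I|,\sqrt{|I|B^j}\big\}\lesssim|I|^{1-\alpha}.$$
Jensen's inequality gives $\mathbb E|I|^{1-\alpha}\lesssim\min\{N,n\}^{1-\alpha}$. Dividing by $m\asymp n$ completes the proof. ∎
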